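# When Does Pruning Make PALO Policy Search Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo exploring starts for teams searches over policies that map observation sequences to actions. It settles for an $\epsilon$-local optimum and prunes rare sequences. We ask when these two concessions make the task tractable. We consider undiscounted multiagent POMDPs with horizon $T$ and per-step rewards in $[0,1]$. Gains are measured conditionally on the sequence being transformed, and pruned sequences may occur on a fraction $\phi$ of the trajectories. Fix $c\in(0,1)$. For $\epsilon=T^{1-c}$ and any fixed $\phi<1$, no randomized polynomial-time algorithm finds such a policy unless PSPACE = BPP. This holds even if the model is known and actions do not affect observations. For $\epsilon=cT$ and a known model, any fixed $\phi>0$ permits a randomized polynomial-time algorithm. Without pruning, the problem is PSPACE-hard at $\epsilon=T/10$, but it stays polynomial for $\epsilon=cT$ if actions do not affect observations. The obstacle is computational: a number of trajectories polynomial in the model size, $1/\epsilon$ and $1/\phi$ always suffices.

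## 1 Introduction

We study a team that improves its joint policy one decision at a time in a partially observable environment. In the team Tiger problem, for example, a policy says what the agents do after each sequence of growls, and a step of the search changes their action after one sequence. There are exponentially many sequences, and many are so unlikely that testing them seems wasteful.

Perkins' Monte Carlo exploring starts (MCES) [17] performs this search with probably approximately locally optimal (PALO) guarantees [8]. Ceren, Doshi and He [2] extend it to heterogeneous teams as MCES-MP and MCES-FMP. Following [1], they reduce its cost by pruning rare sequences. The resulting goal looks modest: on most trajectories, no single change of action should gain more than $\epsilon$. We ask whether *any* efficient algorithm can reach this goal, and whether pruning makes a difference.

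This paper makes two main contributions. First, we show that when $\epsilon$ is polynomially smaller than the horizon, the goal is PSPACE-hard under randomized reductions, even if 99% of the trajectories are pruned. Unless PSPACE = MA, suitable policies do not always have polynomial-size circuits. Second, we give polynomial-time planners for $\epsilon$ proportional to the horizon. Here pruning is necessary in general, but not when observations are *passive*, meaning that their distribution does not depend on the actions.

| Observations | Pruning | $\epsilon\le T^{1-c}$ | $\epsilon=cT$ |
|---|---|---|---|
| passive | none | hard (Prop. 1) | polynomial (Prop. 4) |
| passive | fixed $0<\phi<1$ | hard (Prop. 1) | polynomial (Prop. 3) |
| general | none | hard (Prop. 1) | hard (Prop. 2) |
| general | fixed $0<\phi<1$ | hard (Prop. 1) | polynomial (Prop. 3) |

*Table 1: Complexity for a known model, per-step rewards in $[0,1]$, conditional gains and fixed $0<c\le 1/10$. The algorithms are randomized. "Hard" means that such an algorithm would imply PSPACE = BPP.*

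We also show that, with pruning and a known bound on the number of states, polynomially many trajectories suffice. Complete proofs are in the supplementary material after the references.

## 2 Background on PALO Policy Search

A multiagent POMDP (MPOMDP) has $Z$ agents, states $S$, joint actions $A$, joint observations $\Omega$ and horizon $T$. The team reward, which combines local costs with a global reward, lies in $[0,1]$ at each step. Returns are undiscounted, since a fixed discount would bound the effective horizon. As an input, a model consists of explicit rational tables and $T$ in unary. Its length is $n$.

A policy $\pi$ assigns a joint action to each observation sequence $h$ of length less than $T$. The *transformation* $\pi\gets(h,a)$ plays $a$ at $h$ and agrees with $\pi$ elsewhere. Let $P_\pi(h)$ be the probability that $h$ occurs. When it is positive, let $Q_\pi(h,a)$ be the expected reward of $\pi\gets(h,a)$ from $h$ onward, given that $h$ occurs.

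MCES-MP accepts a transformation when the estimated team value improves, and MCES-FMP when every agent's value improves. Both skip transformations at pruned sequences.

## 3 Related Work

Optimal POMDP planning is PSPACE-complete [16], and approximating the optimal value is also hard [5, 12]. Succinct near-optimal policies are unlikely to exist in general, although observability permits quasipolynomial planning [7]. These lower bounds concern *global* optimality and do not cover a policy that may be poor but is locally stable.

In the classical theory of local search [9], solutions have polynomial size and local optimality can be checked in polynomial time. Approximate local optima are often easy to find [15]. Policy trees fall outside that theory. To our knowledge, Proposition 1 is the first to show that *every* approximate local optimum of a policy tree can be PSPACE-hard to compute.

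Our reductions use the interactive proof for PSPACE of Shamir [20], in Shen's form [21]. They also use the representation of strategies as flows [13], Selten's trembles [19], and secret fingerprints in the manner of space-bounded verifiers [4]. The main additional ingredient is an inequality showing that pruned sequences, however they behave, distort the flow only in proportion to their probability.

Our planners nest rollouts [22] with fixed random seeds [14], and one uses Chen and Goldberg's expansion for optimal stopping [3]. Zhang and Jaillet [23] obtain efficient nested simulation at error proportional to $T$ for convex problems with exogenous noise. We assume no convexity, and Proposition 3 allows actions to affect observations.

Finally, learning a globally near-optimal policy needs exponentially many trajectories [10] unless one assumes structure such as revealing observations [11]. Our sample bound follows the pattern of planning in an online model estimate [6, 18].

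## 4 Pruned Local Optima

A sequence $h$ is *improvable* if $P_\pi(h)>0$ and
$$\max_a Q_\pi(h,a)>Q_\pi(h,\pi(h))+\epsilon .$$
A policy is **$(\epsilon,\phi)$-locally optimal** if its trajectory contains an improvable sequence with probability at most $\phi$. Globally optimal policies qualify. A *planner* receives the model and, with probability at least $2/3$, outputs a circuit computing such a policy. Lower bounds for planners also apply to model-free learners, which a planner can simulate.

This is our formalization of the pruned guarantee in [2]. There, a pruned sequence is charged according to its probability and reward range. We use probability alone and charge each trajectory once. We condition on $h$ because [2] counts samples that contain the sequence. If gains were weighted by $P_\pi(h)$, sequences of probability at most $\epsilon/T$ would pass automatically and would need no pruning. Our lower bounds do not concern that weaker notion.

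**The policy representation matters.** Suppose that a policy could also read its own past actions, and fix an action $a_0$. Until a deviation occurs, play the action that would be best if $a_0$ were played ever after. After a deviation, always play $a_0$. By backward induction, conforming earns at least as much as any action followed by $a_0$ forever, which is what a deviation earns. This gives an exact local optimum in polynomial time. An MCES policy cannot do this, because the observations need not reveal the deviation.

**Heterogeneous teams.** In our hard models, $Z\ge1$ is fixed, local costs are zero, and all agents see the same binary observation. Each agent has two actions, and only the parity of the joint action matters. We call this parity the team's *bit*. Any one agent can flip it, so the stopping criteria of MCES-MP and MCES-FMP coincide.

Our positive results can also be applied, for fixed $Z$, to the average of the agents' rewards (each in $[0,1]$) with tolerance $\epsilon/Z$. Outside the pruned sequences, no transformation then gains one agent more than $\epsilon$ without hurting another.

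## 5 Hardness of Local Optima

### 5.1 A Walking Game

A *walking game* has disjoint layers of vertices $U_0=\{u_0\},U_1,\dots,U_L$ and a finite field $\mathbb F$ of size $2^k$. A walker starts at $u_0$. In round $\ell$, an independent uniform coin $r_\ell\in\mathbb F$ is revealed, and the walker must cross an open edge from $U_{\ell-1}$ to $U_\ell$. A table specifies the open edges as a function of a *single* coin $r_{j(\ell)}$, where $j(\ell)\le\ell$ is fixed. The walker wins by reaching $U_L$.

**Lemma 1 (after [20, 21]).** *Fix $\sigma>0$. From a closed quantified Boolean formula $\Psi$, one can build in polynomial time a walking game, with $|\mathbb F|\ge L/\sigma$ of polynomial size, such that the following hold.*

1. *If $\Psi$ is false, every strategy wins with probability at most $\sigma$.*
2. *If $\Psi$ is true, a deterministic* honest *strategy always wins. After any first departure from it, the conditional probability of winning is at most $\sigma$.*

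### 5.2 Small Tolerance with Pruning

We let the team route a divisible flow through the game, written in unary, so that a transformation makes a small change to one edge. Let $w$ be the number of vertices and $U^-$ the set of vertices outside $U_L$. Put
$$\theta=\frac1{100w},\qquad \eta=\frac1{200w^2},\qquad \xi=\frac{\eta\theta}{2}.$$

The team first writes a bit $b$. In round $\ell$ it observes the $k$ bits of $r_\ell$, and then writes $2/\xi$ bits for each pair $e\in U_{\ell-1}\times U_\ell$. All other observations are $0$, and all other actions are ignored.

The flow $x_e\in[0,2]$ is $\xi$ times the number of ones written for $e$ if $e$ is open, and $0$ otherwise. Let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the flows into and out of $u$, with $\mathrm{in}(u_0)=1+\xi b$. The *excess* at $u\in U^-$ is $y_u=\mathrm{in}(u)-\mathrm{out}(u)$. Define
$$\psi(y)=\int_0^y\min\{1,\max\{0,s/\theta\}\}\,ds,\qquad J=\tfrac35\xi b-\sum_{u\in U^-}\psi(y_u).$$

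A small state space cannot store the whole flow. Instead, the environment secretly draws one $u\in U^-$ uniformly at the start. After the last round it pays
$$\frac12+\frac{\frac35\xi b-|U^-|\psi(y_u)}{4w^2}\in[0,1]$$
on each of $H$ further steps.

The state stores the time, $u$, $b$, the running excess at $u$, the at most two coins governing the edges at $u$, and the current observation. There are polynomially many states, and observations are passive. Given the observations, the expected return is
$$\frac H2+\frac{H}{4w^2}\,J. \tag{1}$$

**Proposition 1.** *Fix $c\in(0,1)$ and let $\epsilon\le T^{1-c}$. The following hold for MPOMDPs with passive observations.*

*(a) From $\Psi$ one can build in polynomial time a model in which the first bit of every $(\epsilon,1/5)$-locally optimal policy is the truth value of $\Psi$.*

*(b) Fix any $\phi<1$. A polynomial-time planner implies PSPACE = BPP. If $(\epsilon,\phi)$-locally optimal policies with polynomial-size circuits always exist, then PSPACE = MA.*

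The range of $J$ is large, so the proof cannot afford to charge pruned sequences their probability times that range. It uses the derivative $\psi'(y_u)$, which acts as a price on flow entering $u$. Whatever the policy does after a pruned sequence, this price lies in $[0,1]$.

### 5.3 Large Tolerance without Pruning

In the second model the team walks directly. Each bit that it writes is flipped with probability $\rho$, and the *executed* bit is its next observation.

The team first writes $b$. In round $\ell$ it observes $r_\ell$ bit by bit. It then writes a copy $r'_1,\dots,r'_\ell$ of all the coins so far, followed by the fixed-length name of its next vertex.

The environment holds a secret uniform $z\in\mathbb F$. It raises a hidden failure flag if $\sum_{j\le\ell} r'_jz^j\ne\sum_{j\le\ell} r_jz^j$, or if the named move is not an open edge according to $r'_{j(\ell)}$. These checks use the executed bits and need $O(\log|\Psi|)$ bits of state.

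Let this phase take $T_0$ steps, and set $\rho=1/(20T_0)$. Each of $H\ge T_0$ further steps pays $1/2$ if the executed $b$ is $0$. If it is $1$, each step pays $1$ when there was no failure and $0$ otherwise.

**Proposition 2.** *Fix $c\in(0,1)$, and let $\epsilon\le T/10$ and $0\le\phi\le2^{-T^c}$. From $\Psi$ one can build in polynomial time a model in which the first bit of every $(\epsilon,\phi)$-locally optimal policy is the truth value of $\Psi$.*

The noise gives every honest play positive probability, so local optimality forces a backward induction along all of them. The argument relies on exponentially rare sequences, which pruning would remove.

## 6 Planning with Large Tolerance

### 6.1 Simultaneous Transformations

Transformations have additive effects when none of their sequences is a prefix of another. Algorithm 1 uses this to make exponentially many transformations at once. It stores the policy as a circuit that simulates the previous policy.

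**Algorithm 1**

1. Let $\pi$ be a constant policy.
2. Build a circuit $\hat Q$ that is within $\epsilon/8$ of $Q_\pi$ at all sequences of positive probability.
3. *Flag* such a sequence $h$ if $\max_a\hat Q(h,a)>\hat Q(h,\pi(h))+3\epsilon/4$.
4. Estimate, to within $\phi/4$, the probability of meeting a flagged sequence. If the estimate is at most $3\phi/4$, return $\pi$.
5. At every flagged $h$ with no flagged proper prefix, set $\pi(h)\gets\arg\max_a\hat Q(h,a)$. Go to line 2.

**Proposition 3.** *Fix $c,\phi\in(0,1)$. For every known MPOMDP, Algorithm 1 with $\epsilon=cT$ is a planner that runs in time $n^{O(1/(c\phi))}$.*

### 6.2 Passive Observations

With passive observations, we fix a default action and charge a fee for every other action. A transformation leaves the distribution of later actions unchanged, so it adds at most one fee. An optimal policy for the charged problem is therefore locally optimal up to one fee. If the fee is proportional to $T$, this policy pays it only a constant number of times in expectation. The charged problem then reduces approximately to a constant number of nested stopping problems.

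**Proposition 4.** *Fix $c\in(0,1)$. For known MPOMDPs with passive observations, there is a polynomial-time planner for $\epsilon=cT$ and $\phi=0$. The degree of the polynomial depends on $c$.*

## 7 Sample Complexity

MCES samples each transformation separately, so its bounds grow with the number of sequences. A learner can instead keep a posterior over models, plan optimally for that posterior, and test the plan with one exploring action per trajectory.

**Proposition 5.** *Let $0<\epsilon\le T$ and $\phi,\delta\in(0,1)$. A learner that knows only $|S|$, $A$, $\Omega$ and $T$, and has unlimited computation, can find an $(\epsilon,\phi)$-locally optimal policy with probability at least $1-\delta$ from*
$$\tilde O\!\left(\frac{|A|^2\,|S|\,(|S|+|\Omega|)\,T^3}{\epsilon^2\phi\,\delta}\right)$$
*trajectories.*

No assumption on the quality of the observations is needed.

## 8 Concluding Remarks

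Among the regimes of Table 1, pruning changes the complexity in exactly one: the tolerance is proportional to the horizon, and actions affect observations. At tolerance $T^{1-c}$ or below, pruned local optimality needs few samples but remains intractable. Proposition 1(b) also limits attempts to replace the policy tree by a neural network, because a network of polynomial size and precision is a polynomial-size circuit.

These are worst-case results, and the exponents of our planners are large. We leave open the complexity for general observations when $\epsilon=cT$ and $\phi$ is inverse polynomial.

## Supplementary Material

### A Proof of Lemma 1

Write $\Psi=\mathsf Q_1x_1\cdots\mathsf Q_\nu x_\nu\,\Phi$ with $\Phi$ in conjunctive normal form. We may assume that each variable occurs at most five times. To arrange this, replace its occurrences by innermost existential copies, chained to it by equalities of two clauses each.

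**Arithmetization.** Read the literals as $x_i$ and $1-x_i$, and let
$$g=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big).$$
Writing $f|_0$ and $f|_1$ for substitutions into $x_i$, define
$$\forall_i f=f|_0\,f|_1,\qquad \exists_i f=1-(1-f|_0)(1-f|_1),\qquad \mathsf L_i f=(1-x_i)f|_0+x_if|_1 .$$
Let $O_1,\dots,O_m$ be the sequence $\mathsf Q_1\mathsf L_1\ \mathsf Q_2\mathsf L_1\mathsf L_2\cdots\mathsf Q_\nu\mathsf L_1\cdots\mathsf L_\nu$. Put $f_m=g$ and $f_{j-1}=O_jf_j$.

Each $\mathsf L_i$ preserves values at Boolean points, so $f_0$ is the truth value of $\Psi$. Quantifiers are applied only to multilinear polynomials, so every $f_j$ has degree at most five in each variable. Let $L$ be $2m$ plus the number of literal occurrences, and take the least $k$ with $2^k\ge5L/\sigma$.

**The game.** Let $z_0=0\in\mathbb F^\nu$. If $O_j$ acts on $x_i$, obtain $z_j$ from $z_{j-1}$ by setting coordinate $i$ to $r_{2j}$.

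For $j\le m$, a vertex of $U_{2j}$ is an element $v\in\mathbb F$, read as the claim $f_j(z_j)=v$. The start $u_0$ claims that $f_0=1$. The vertices of $U_{2j-1}$ are the univariate polynomials $p$ of degree at most five.

The edge from a claim $v$ to $p$ is open if applying $O_j$ to $p$ gives $v$. For $\mathsf L_i$, we evaluate at coordinate $i$ of $z_{j-1}$, which is a single earlier coin. The edge from $p$ to a claim $v'$ is open if $v'=p(r_{2j})$.

The remaining rounds evaluate $g(z_m)$, reading one literal, and hence one coin, per round. A vertex stores the last claim and the two running products. Only the edge that updates them correctly is open. The final edge also requires the result to equal the claim. Every layer has at most $|\mathbb F|^6$ vertices.

**Analysis.** The honest walker chooses the restriction $p_j$ of $f_j$ to the variable of $O_j$, with the other coordinates fixed as in $z_{j-1}$. From a true claim, this edge is open and leads to a true claim. From a false claim it is closed. Any $p\ne p_j$ leads to a true claim with probability at most $5/|\mathbb F|$. Winning requires the last claim to be true, so both assertions follow from $5m/|\mathbb F|\le\sigma$. ∎

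### B Proof of Proposition 1

Let $T_0$ be the number of steps before the payments. We use $K$ consecutive independent copies of the model, where $K$ is a constant and $K=1$ in part (a). For $H\ge T_0$ we have $T\le2KH$, so $\epsilon/H\le2KH^{-c}$. A polynomial $H$ therefore ensures
$$4w^2\epsilon/H\le\xi^2/\theta. \tag{2}$$

We first analyze one copy under an $(\epsilon,\phi)$-locally optimal policy with $\phi\le1/5$. Let $\mathcal F_\ell$ be generated by $r_1,\dots,r_\ell$. Define prices $\lambda_u=\psi'(y_u)\in[0,1]$ for $u\in U^-$ and $\lambda_u=0$ for $u\in U_L$. Write $\lambda_0=\lambda_{u_0}$.

**Single flips.** Since $\psi'$ is $(1/\theta)$-Lipschitz,
$$\psi(y+d)\le\psi(y)+\psi'(y)d+d^2/(2\theta).$$
Flipping a bit of an open edge $e=(u,v)$ in round $\ell$ changes $x_e$ by $s\xi$, where $s=\pm1$. Observations are passive, so no other bit changes. Thus $J$ increases by at least $s\xi(\lambda_u-\lambda_v)-\xi^2/\theta$. If the sequence at that bit is not improvable, (1) and (2) give
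$$s\,E[\lambda_u-\lambda_v\mid\mathcal F_\ell]\le2\xi/\theta=\eta. \tag{3}$$
The empty sequence is not improvable, because $\phi<1$. The same calculation for $b$ gives
$$b=0\ \Rightarrow\ E\lambda_0\ge\tfrac35-\eta,\qquad b=1\ \Rightarrow\ E\lambda_0\le\tfrac35+\eta. \tag{4}$$

**Summing up to the first improvable sequence.** Let $\tau\in\{0,\dots,L\}$ be the largest $\ell$ such that no writing step in rounds $1,\dots,\ell$ is improvable. Then $\{\tau\ge\ell\}\in\mathcal F_\ell$ and $\Pr(\tau<L)\le\phi$.

Let $x^*$ put flow $\alpha$ on the honest walker's path and zero elsewhere. We allow $\alpha\in\{1,2\}$ when $\Psi$ is true. In either case we allow $\alpha=0$, meaning $x^*=0$.

If $x_e^*>x_e$, then $e$ is open and one of its bits is $0$. If $x_e^*<x_e$, then $e$ is open and one of its bits is $1$. Both flows in round $\ell$ are $\mathcal F_\ell$-measurable, and $|x_e^*-x_e|\le2$. Hence (3) yields
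$$E\sum_{\ell\le\tau}\ \sum_{e=(u,v)\in U_{\ell-1}\times U_\ell}(x_e^*-x_e)(\lambda_u-\lambda_v)\le2\eta w^2=0.01. \tag{5}$$

The terms in $x^*$ telescope along the path. Their sum is at least $\alpha(\lambda_0-\mathbf 1[\tau<L])$.

For the terms in $x$, let $U_{<\tau}=U_0\cup\dots\cup U_{\tau-1}$ and $D=\sum_{u\in U_{<\tau}}y_u^+$. Collecting terms by vertex and using $\psi'(y)y\ge y^+-\theta$,
$$\begin{aligned}\sum_{\ell\le\tau}\sum_e x_e(\lambda_u-\lambda_v)&=\mathrm{in}(u_0)\lambda_0-\sum_{u\in U_{<\tau}}\lambda_uy_u-\sum_{v\in U_\tau}\lambda_v\,\mathrm{in}(v)\\&\le\lambda_0+\xi-D+w\theta .\end{aligned}$$
Substituting both bounds in (5) gives
$$ED+(\alpha-1)E\lambda_0\le\alpha\phi+0.03. \tag{6}$$

**From the flow to a walker.** At $u$, let a walker cross an outgoing edge $e$ with probability $x_e/\max\{\mathrm{in}(u),\mathrm{out}(u)\}$, and give up with the remaining probability. This uses only revealed coins and open edges.

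Given the coins, induction on the layers shows that the walker visits $u$ with probability at most $\mathrm{in}(u)$. It therefore gives up at $u$ with probability at most $y_u^+$. When $\tau=L$, its conditional probability of losing is at most $D$. Hence
$$\Pr(\text{win})\ge1-\phi-ED. \tag{7}$$

**Part (a).** Take $\sigma=0.1$. If $\Psi$ is true, (6) with $\alpha=2$ gives $E\lambda_0\le0.43$, so $b=1$ by (4). If $\Psi$ is false, (7) and Lemma 1 give $ED\ge0.7$. Then (6) with $\alpha=0$ gives $E\lambda_0\ge0.67$, so $b=0$.

We also record that if $\Psi$ is true, then (6) with $\alpha=1$ and (7) give $\Pr(\text{win})\ge0.57$, whatever the value of $\sigma$.

**Part (b).** Now let $\phi<1$ be any constant. Choose $K$ with $(4/5)^K\le(1-\phi)/2$, and take $\sigma=(1-\phi)/(8K)$.

Let $p_i$ be the probability that copy $i$ contains an improvable sequence, conditional on the observations at its start. A flip in one copy affects only that copy's payments. The preceding analysis therefore applies conditionally to any copy with $p_i\le1/5$.

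By successive conditioning, the probability that every $p_i$ exceeds $1/5$ and yet no improvable sequence occurs is at most $(4/5)^K$. So some $p_i$ is at most $1/5$ with probability at least $(1-\phi)/2$.

Run the walker in every copy. If $\Psi$ is true, conditioning on the first copy with $p_i\le1/5$ shows that some walker wins with probability at least $(1-\phi)/4$. If $\Psi$ is false, this probability is at most $K\sigma=(1-\phi)/8$ for *every* policy.

Given a circuit for the policy, sampling distinguishes the two cases in polynomial time. A planner thus decides $\Psi$ in BPP. If small circuits merely exist, one can serve as the witness in an MA protocol. Deciding $\Psi$ is PSPACE-complete, and both classes are contained in PSPACE. ∎

### C Proof of Proposition 2

Take $\sigma=1/20$ and a polynomial $H\ge T_0$ such that $2^{-T^c}<\rho^{T_0}$. Measure values per payment step. Since $\epsilon\le H/5$, a gain above $0.2$ makes a sequence improvable.

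Under every policy, the coins and executed bits are independent of $z$. A nonzero polynomial of degree at most $L$ has at most $L$ roots. So if some executed copy of the coins is wrong, the first wrong copy passes its check with probability at most $\sigma$. If all copies are correct, avoiding failure means winning the walking game.

Suppose that $\Psi$ is false. Executing $b=1$ then has value at most $2\sigma=0.1$, while executing $b=0$ has value $0.5$. Writing $0$ instead of $1$ gains at least $0.4(1-2\rho)>0.2$. The empty sequence is not improvable, so the policy writes $0$.

Suppose that $\Psi$ is true. Honest behavior consists of $b=1$, correct copies and the honest walker's moves. Call a sequence at a writing step *honest* if its executed bits agree with this behavior. Every honest sequence has probability at least $\rho^{T_0}>\phi$, so none is improvable.

We show by backward induction that the policy writes the honest bit at every honest sequence. If the honest bit is executed, the induction hypothesis gives value at least $1-\rho T_0=0.95$. If the other bit is executed, there are three cases.

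- If the bit is $b$, the value is $0.5$.
- If the bit belongs to a copy of the coins, that copy is wrong and the value is at most $\sigma$.
- If the bit belongs to a vertex name, the move is invalid or is a first departure from the honest strategy. By Lemma 1 and the bound on wrong copies, the value is at most $2\sigma$.

Writing the honest bit therefore gains at least $0.45(1-2\rho)>0.2$ over the other bit. This completes the induction. In particular, the policy writes $b=1$. ∎

### D Proof of Proposition 3

Both planners use the following standard fact.

**Simulation.** Suppose that a randomized circuit has at most $2^{\mathrm{poly}(n)}$ inputs, with outputs in an interval of length $B$. Fix $\alpha>0$. Hard-wire polynomially many independent random strings and average the outputs. By Hoeffding's inequality and a union bound, with probability $1-2^{-\Omega(n)}$ the result is within $\alpha B$ of the expected output *at every input*. The circuit grows by a polynomial factor. Rational probabilities can be sampled with exponentially small error, which we absorb in $\alpha$.

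To sample a return with mean $Q_\pi(h,a)$, compute the belief at $h$ exactly, draw a state, and simulate onward. This takes polynomial time and at most $T$ calls to $\pi$. It also detects whether $P_\pi(h)=0$. Thus line 2 can be implemented, line 4 is ordinary sampling, and each iteration multiplies the circuit size by $n^{O(1)}$.

Suppose that all estimates are accurate. Every improvable sequence is then flagged, so a returned policy is $(\epsilon,\phi)$-locally optimal.

If the algorithm does not return, a flagged sequence occurs with probability greater than $\phi/2$. Each action chosen in line 5 has true conditional gain greater than $\epsilon/2$. No transformed sequence is a prefix of another. Their events are therefore disjoint, and each keeps its probability, its belief and its subsequent policy. The expected return rises by more than $\epsilon\phi/4$.

Returns lie in $[0,T]$, so there are at most $4/(c\phi)$ updates. We halt after that many in any case. A union bound over the iterations completes the proof. ∎

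### E Proof of Proposition 4

Let $f\in[0,1]$ be the expected return, divided by $T$, given the complete sequence of observations and actions. It is computable in polynomial time by the forward-backward recursions. Assume $|A|\ge2$, fix a default action $a_0$, and put $\beta=c/2$ and $\alpha=\beta^2/8$.

For a history $s$ of observations and actions, let $W(s)\in[0,1]$ be the maximum over continuations of
$$E\big[f-\beta\cdot(\text{number of future non-default actions})\mid s\big].$$
Let $G(s,a)$ be the same maximum when the next action is $a$.

**From estimates to a policy.** Suppose that $\hat G$ is within $\alpha$ of $G$ at every possible history. Play the non-default action with the largest $\hat G$, unless its estimate is below $\hat G(s,a_0)-2\alpha$, in which case play $a_0$. Past actions can be recomputed from the observations, so this defines a policy on observation sequences.

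The default action is played only when it is exactly optimal. Any other action that is played satisfies $G(s,a)\ge W(s)-4\alpha$.

Fix a history $s$ that the policy reaches. Let $\bar f$ and $C$ be the conditional expectations of $f$ and of the number of future non-default actions. Summing the one-step losses gives
$$\bar f-\beta C\ge W(s)-4\alpha C. \tag{8}$$
Since $W\ge0$ and $\bar f\le1$, we have $(\beta-4\alpha)C\le1$. Hence $C\le2/\beta$ and $4\alpha C\le\beta$.

Now transform the policy at $s$, and let $\bar f'$ be the new conditional expectation of $f$. Observations are passive, so the expected number of non-default actions is at most $C+1$. By the definition of $W$ and (8),
$$\bar f'\le W(s)+\beta(C+1)\le\bar f+2\beta .$$
The gain in return is at most $2\beta T=cT$. It remains to construct $\hat G$.

**Reduction to stopping.** Let $W_d$ be the optimum when at most $d$ further non-default actions are allowed. An optimal continuation for $W$ uses at most $1/\beta$ of them in expectation. Truncating it after $d$ and applying Markov's inequality gives
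$$0\le W-W_d\le1/(\beta d).$$
So a constant $d$ suffices.

The function $W_0$ is a conditional expectation of $f$. For $d\ge1$, follow the default action from $s$, obtaining histories $s_t$. Set
$$Y_t=\max_{a\ne a_0}E[W_{d-1}(\text{next history})\mid s_t,a]-\beta\quad(t<T),\qquad Y_T=f.$$
Then $Y_t\in[-1,1]$ and $W_d(s)=\max_\tau E\,Y_\tau$, where $\tau$ ranges over stopping times.

**Approximate stopping.** We use the expansion of [3] and include its proof. All expectations are conditional on $s$, and $\mathcal F_t$ is generated by the observations up to time $t$. Define
$$X^1_t=1-Y_t,\qquad m^i=\min_tX^i_t,\qquad X^{i+1}_t=X^i_t-E[m^i\mid\mathcal F_t].$$
Then $0\le X_t^{i+1}\le X_t^i\le2$. Optional stopping gives
$$\min_\tau EX^1_\tau=\sum_{i<I}Em^i+\min_\tau EX^I_\tau .$$
On every path, $\sum_{i\le I}m^i=X^1_T-X^{I+1}_T\le2$ and the $m^i$ are nonincreasing. Hence $m^I\le2/I$. Stopping at the first $t$ with $X^I_t\le2/I$ shows that the last term in the display lies in $[0,2/I]$.

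Stopping values are 1-Lipschitz in the uniform norm of $Y$, so the errors from the $d$ levels add. A constant $I$ therefore suffices.

We have expressed $G$, to within $\alpha/2$, through a constant number of stages. Each stage is a sum or difference of two earlier functions, an extremum of polynomially many terms, or a conditional expectation over observations. Each at most doubles the uniform error. Implement the expectations by the simulation of Section D, with a sufficiently small constant error. This yields a polynomial-size circuit $\hat G$ in randomized polynomial time. ∎

### F Proof of Proposition 5

**A finite model class.** After each trajectory, the learner draws a bit $B$ whose mean is the return divided by $T$. It retains only its actions, the observations and $B$.

A model is described by probability vectors: the initial distribution, the transition and observation rows, and the pairs $(R,1-R)$ of rewards. These have
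$$\kappa=|S|+|A||S|(|S|+|\Omega|+2)$$
entries in total. The probability of the retained data is a nonnegative combination of products of at most $2T$ entries.

Let $K$ be the number of trajectories and $g=2T\kappa K$. Let $\mathcal M$ contain the models whose vectors are proportional to integer vectors with entries in $\{0,\dots,g\}$. Then $|\mathcal M|\le(g+1)^\kappa$.

Replacing each true entry $p$ by $\lceil gp\rceil$ and normalizing shrinks it by a factor of at most $1+\kappa/g$. So some model in $\mathcal M$ gives every record of $K$ trajectories at least $1/e$ times its true probability.

**The learner.** Start with the uniform prior on $\mathcal M$. In episode $i$, let $\pi_i$ maximize the posterior expected return. Draw a time $t$ and an action $a$ uniformly, and follow $\pi_i$ except for playing $a$ at time $t$. Update the posterior. At the end, return $\pi_i$ for a uniformly random $i$.

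Let $d_i$ be the Kullback–Leibler divergence from the true law of episode $i$ to its posterior predictive law. The chain rule and the preceding paragraph give
$$\sum_{i\le K}E\,d_i\le\Gamma:=1+\kappa\ln(g+1). \tag{9}$$

**Prediction error bounds improvability.** Fix an episode and write $\pi=\pi_i$. Let $\mu(h,a)$ be the true probability, under $\pi\gets(h,a)$, that $h$ occurs and $B=1$. Let $\bar\mu(h,a)$ be the posterior mean of this quantity, and put $e(h,a)=\sqrt{\mu(h,a)}-\sqrt{\bar\mu(h,a)}$.

The events "the draw is $(|h|,a)$, $h$ occurs and $B=1$" are disjoint and have probabilities $\mu(h,a)/(T|A|)$. The Hellinger bound $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ and data processing give
$$\sum_{h,a}e(h,a)^2\le T|A|\,d_i .$$

Suppose that $a$ improves $h$ by more than $\epsilon$. Then $\mu(h,a)-\mu(h,\pi(h))>\epsilon P_\pi(h)/T$, and both terms are at most $P_\pi(h)$. Posterior optimality of $\pi$ gives $\bar\mu(h,a)\le\bar\mu(h,\pi(h))$. Therefore
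$$e(h,a)-e(h,\pi(h))>\frac{\epsilon\sqrt{P_\pi(h)}}{2T},\qquad\text{so}\qquad e(h,a)^2+e(h,\pi(h))^2\ge\frac{\epsilon^2P_\pi(h)}{8T^2}.$$

Summing over improvable sequences bounds their total probability by $8T^3|A|d_i/\epsilon^2$. By (9) and Markov's inequality, the returned policy is $(\epsilon,\phi)$-locally optimal with probability at least $1-\delta$ once
$$K\ge\frac{8T^3|A|\,\Gamma}{\epsilon^2\phi\,\delta}.$$
Since $\Gamma$ depends only logarithmically on $K$, this gives the stated bound. ∎
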